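\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Est}{\hat{\mathcal{L}}_t^{\textit{IUPM}}}

\title{An Elementary Proof of the Error Bound\\ for Incremental Performance Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of \citet{koebler2025} for estimating the performance of a model without labels under gradual distribution shifts. Their proof passes through Kantorovich--Rubinstein duality and the triangle inequality for the Wasserstein distance. We give a proof that needs neither. It holds the model's current prediction fixed and telescopes the expected loss of this prediction along a transport path. The argument consists of two displays, uses nothing about optimal transport beyond its definition, and gives the full bound with the same constants, even for costs that are not metrics.
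\end{abstract}

\section{INTRODUCTION}
A deployed model can lose accuracy as its data drift, and the labels that would reveal this are often missing. Incremental Uncertainty-aware Performance Monitoring (IUPM), introduced by \citet{koebler2025}, fills the gap by carrying the initial labels through a sequence of optimal transport couplings. Their main theorem bounds the resulting estimation error by a sum with one term per time step.

The original proof, which is the only earlier one we know of, first bounds the error by Wasserstein distances between initial and current label distributions. This has two costs. First, the given loss must be replaced by a supremum over all Lipschitz functions, which is then evaluated by duality. Second, the time steps must be added up by the Wasserstein triangle inequality, itself a theorem of optimal transport. Both can be avoided, because the true and the estimated performance score the \emph{same prediction}. Our contributions are as follows:
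\begin{itemize}
\item We give a self-contained proof of the IUPM error bound by telescoping a sequence of real numbers.
\item We show that stopping the same sum early bounds the error after labeling interventions.
\item We give examples showing that the bound is attained, and that our proof applies where the intermediate inequality of the original proof is no longer true.
\end{itemize}

\section{BACKGROUND AND RELATED WORK}
\paragraph{Label-free performance estimation}
Many estimators infer performance from the model's confidence \citep{guillory2021,garg2022}, in some cases by transporting confidence vectors to labels \citep{lu2023}. IUPM instead matches the inputs of consecutive time steps. The estimator, the smoothness assumption, Theorem~\ref{thm} and Corollary~\ref{cor:any} below are all due to \citet{koebler2025}. So is the idea of charging one transport cost to each step of the composed coupling, which we keep.

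\paragraph{Gradual domain adaptation}
\citet{wang2022} and \citet{he2024} compare the risks of a classifier in consecutive domains through a coupling and sum the differences over time. For a single shift, \citet{courty2017} use a Lipschitz condition along a coupling, and \citet{chen2026} bound the target risk using Wasserstein distances between the label distributions of coupled inputs. Our one-step estimate is the standard coupling inequality found in these works. They evaluate the model at both coupled inputs and assume that it is Lipschitz. Here it is evaluated once and may be discontinuous. Telescoping against a fixed test function is also classical, as in the replacement method of \citet{lindeberg1922}. What we add is the observation that these two devices suffice for the IUPM bound.

\paragraph{Optimal transport}
A coupling of probability measures $\mu$ and $\nu$ is the joint law of a pair $(U,U')$ with $U\sim\mu$ and $U'\sim\nu$. For a nonnegative cost $c$, let
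\[
\W_c(\mu,\nu)=\inf \E\,c(U,U'),
\]
where the infimum runs over all couplings. A coupling attaining it is called optimal.

\section{PERFORMANCE MONITORING WITH A FIXED PREDICTION}
\paragraph{Problem Setup}
Let $\mathcal X$ and $\mathcal Y$ be measurable spaces with nonnegative costs $c$ and $d$, respectively. At time $i=0,\dots,T$, the data $(X_i,Y_i)$ have input distribution $\mu_i$ and conditional label distribution $P_i(\cdot\,|\,x)$. All functions are measurable and all conditional distributions are probability kernels. We fix a model $f:\mathcal X\to\mathcal Y$ and a loss $\Loss:\mathcal Y\times\mathcal Y\to\mathbb R$. The performance to be estimated is
\[
\Loss_t=\E\,\Loss(f(X_t),Y_t),
\]
which is taken to exist and be finite, so that an estimation error is defined. The assumption on the shift is Definition~2 of \citet{koebler2025}:

\begin{definition}\label{def}
The shift is gradually Lipschitz smooth with constants $\varepsilon_i\ge0$ and $L_i>0$ if, for $i=1,\dots,T$,
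\[
\W_c(\mu_i,\mu_{i-1})\le\varepsilon_i
\qquad\text{and}\qquad
\W_d\big(P_i(\cdot\,|\,x),P_{i-1}(\cdot\,|\,x')\big)\le L_i\,c(x,x')
\]
for all realizations $x$ of $X_i$ and $x'$ of $X_{i-1}$.
\end{definition}

In words, the inputs move little in each step, and the labels move at most proportionally. It is enough that the second inequality holds for $x$ outside a $\mu_i$-null set and $x'$ outside a $\mu_{i-1}$-null set.

\paragraph{Incremental Performance Estimation}
Let $\gamma_i(dx,dx')=\mu_i(dx)\,\gamma_i(dx'\,|\,x)$ be an optimal coupling of $\mu_i$ and $\mu_{i-1}$. IUPM composes the kernels $\gamma_t,\dots,\gamma_1$ into a kernel $\Psi_t$. In other words, $\Psi_t(\cdot\,|\,x)$ is the law of $Z_0$ given $Z_t=x$ in the backward Markov chain
\begin{equation}\label{eq:path}
Z_t\sim\mu_t,\qquad Z_{i-1}\sim\gamma_i(\cdot\,|\,Z_i)\quad(i=t,\dots,1).
\end{equation}
Each current input is scored against the labels at the far end of its path:
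\[
\hat P_t(\cdot\,|\,x)=\int P_0(\cdot\,|\,x_0)\,\Psi_t(dx_0\,|\,x),
\qquad
\Est=\iint \Loss(f(x),y)\,\hat P_t(dy\,|\,x)\,\mu_t(dx).
\]
For empirical distributions $\mu_i$, the kernel $\Psi_t$ is a matrix product and $\Est$ is a sample average. The main theorem of \citet{koebler2025} is the following.

\begin{theorem}\label{thm}
Suppose that $|\Loss(a,y)-\Loss(a,y')|\le d(y,y')$ for all $a,y,y'$ and that the shift is gradually Lipschitz smooth. Then, for $t\le T$,
\[
|\Loss_t-\Est|\le\sum_{i=1}^t L_i\,\varepsilon_i .
\]
\end{theorem}

The original statement prints the summand as $L_t\varepsilon_t$. If $L_t$ and $\varepsilon_t$ are valid for all steps up to $t$, which is how the original proof uses them, that form is a special case of Theorem~\ref{thm}. If they refer to the last step alone, the index must be read as $i$, as Section~\ref{sec:ex} shows.

The idea of the proof is as follows. Write $r_i(a,x)$ for the expected loss of a prediction $a$ against the label of $x$ at time $i$, and fix $A=f(Z_t)$. The sequence
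\[
r_t(A,Z_t),\quad r_{t-1}(A,Z_{t-1}),\quad\dots,\quad r_0(A,Z_0)
\]
starts with mean $\Loss_t$, ends with mean $\Est$, and moves by at most $L_i\,c(Z_i,Z_{i-1})$ in step $i$. Optimality of the couplings enters only when these costs are averaged. We therefore also recover the justification that \citet[Appendix~A]{koebler2025} give for choosing optimal transport:

\begin{corollary}\label{cor:any}
Under the assumptions of Theorem~\ref{thm}, the estimator built from arbitrary couplings $\gamma_i$ with finite costs $C_i=\int c\,d\gamma_i$ has error at most $\sum_{i=1}^t L_iC_i$. Optimal couplings minimize this bound.
\end{corollary}

Complete proofs are given in Appendix~\ref{app}.

\paragraph{Comparison with the Original Proof}
Before it can apply Definition~\ref{def}, the original proof takes four steps. It
\begin{enumerate}
\item replaces the loss by a supremum over all 1-Lipschitz functions;
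\item exchanges this supremum with the mixture over $\Psi_t$;
\item invokes Kantorovich--Rubinstein duality to arrive at
\begin{equation}\label{eq:D}
D_t=\E\,\W_d\big(P_t(\cdot\,|\,Z_t),P_0(\cdot\,|\,Z_0)\big);
\end{equation}
\item splits $D_t$ into single steps by the Wasserstein triangle inequality.
\end{enumerate}
The easy half of duality would do in the third step, but the fourth would still rest on the gluing lemma or on the hard half \citep[Chapters~5 and~6]{villani2009}. We replace all four steps by the one-line estimate \eqref{eq:step} and a telescoping sum. Only label distributions of consecutive times are ever coupled, and these couplings need not be optimal, compatible with one another, or measurable in the inputs.

\paragraph{Active Labeling Intervention}
The same sum describes the effect of new labels. Suppose that at time $i$ the true label distribution is revealed on a given measurable set $Q_i\subseteq\mathcal X$, with $Q_0=\mathcal X$. For deterministic labels, this means that the inputs in $Q_i$ are labeled. Define
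\[
\tilde P_i(\cdot\,|\,x)=
\begin{cases}
P_i(\cdot\,|\,x), & x\in Q_i,\\
\int \tilde P_{i-1}(\cdot\,|\,x')\,\gamma_i(dx'\,|\,x), & x\notin Q_i,
\end{cases}
\]
and let $\tilde\Loss_t$ be the estimate that uses $\tilde P_t$ in place of $\hat P_t$. A path then pays only for the steps since its most recent label:

\begin{corollary}\label{cor:stop}
Let $\tau=\max\{i\le t: Z_i\in Q_i\}$. Under the assumptions of Theorem~\ref{thm},
\[
|\Loss_t-\tilde\Loss_t|\le \E\sum_{i=\tau+1}^t L_i\,c(Z_i,Z_{i-1}).
\]
\end{corollary}

\section{EXAMPLES}\label{sec:ex}
We consider two deterministic shifts, neither of which is needed for the proofs. In both, $\mathcal X=\mathbb R$, $c(x,x')=|x-x'|$, $\Loss(a,y)=|a-y|$ and $f\equiv0$.

\paragraph{Tightness and the Summation Index}
Let $\mathcal Y=\mathbb R$ and $d(y,y')=|y-y'|$. Given any constants $\varepsilon_i$ and $L_i$, set
\[
X_i=\sum_{j=1}^i\varepsilon_j,\qquad Y_i=\sum_{j=1}^i L_j\varepsilon_j .
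\]
Definition~\ref{def} holds, $\Loss_t=Y_t$ and $\Est=Y_0=0$, so Theorem~\ref{thm} is an equality. For $t=2$, $L_1=L_2=1$, $\varepsilon_1=3$ and $\varepsilon_2=1$, the error is $4$, whereas $tL_t\varepsilon_t=2$. The constants of the last step alone therefore do not bound the error.

\paragraph{A Label Cost without Triangle Inequality}
Let $\mathcal Y=\{0,1,2\}$, $d(y,y')=(y-y')^2$ and $X_i=Y_i=i$ for $i=0,1,2$. The loss is 1-Lipschitz because $|y-y'|\le(y-y')^2$ for integers, and Definition~\ref{def} holds with $L_i=\varepsilon_i=1$. At $t=2$, the error and the bound both equal $2$. The quantity \eqref{eq:D}, however, is $D_2=d(2,0)=4$. Thus the inequality $D_t\le\sum_i L_i\varepsilon_i$, which the original proof establishes for metric costs, fails here. In particular, our argument does not reprove it in disguise.

\section{CONCLUSION}
The error bound of IUPM follows from the definition of the transport cost once the current prediction is held fixed along the transport path. The proof needs no metric or topological structure and also covers labeling interventions. Like the original theorem, it compares the estimate with the performance under the same input distributions that are being coupled. When these are empirical distributions, the sampling error relative to the population is a separate question, which we do not address.

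\appendix
\section{THEORETICAL PROOFS}\label{app}
We restate and prove the theorem, and then derive the two corollaries.

\paragraph{Proving Theorem 1}
\begin{restated}
Suppose that $|\Loss(a,y)-\Loss(a,y')|\le d(y,y')$ for all $a,y,y'$ and that the shift is gradually Lipschitz smooth. Then $|\Loss_t-\Est|\le\sum_{i=1}^t L_i\varepsilon_i$ for $t\le T$.
\end{restated}

\begin{proof}
Let $r_i(a,x)=\int\Loss(a,y)\,P_i(dy\,|\,x)$. For every coupling $(Y,Y')$ of $P_i(\cdot\,|\,x)$ and $P_{i-1}(\cdot\,|\,x')$, the difference $r_i(a,x)-r_{i-1}(a,x')$ equals $\E[\Loss(a,Y)-\Loss(a,Y')]$. By the assumption on the loss and Definition~\ref{def}, for every $a$ and all realizations $x,x'$,
\begin{equation}\label{eq:step}
|r_i(a,x)-r_{i-1}(a,x')|\le\inf\E\,d(Y,Y')\le L_i\,c(x,x').
\end{equation}

Now take the path \eqref{eq:path}. If $Z_i\sim\mu_i$, then $(Z_i,Z_{i-1})\sim\gamma_i$ and so $Z_{i-1}\sim\mu_{i-1}$. Hence $(Z_i,Z_{i-1})\sim\gamma_i$ for every $i$. With $A=f(Z_t)$, the definitions read $\Loss_t=\E\,r_t(A,Z_t)$ and $\Est=\E\,r_0(A,Z_0)$. By \eqref{eq:step} with $a=A$ and the optimality of $\gamma_i$,
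\begin{equation}\label{eq:sum}
|\Loss_t-\Est|
=\Big|\E\sum_{i=1}^t\big[r_i(A,Z_i)-r_{i-1}(A,Z_{i-1})\big]\Big|
\le\sum_{i=1}^t L_i\int c\,d\gamma_i
\le\sum_{i=1}^t L_i\varepsilon_i .
\end{equation}

For an unbounded loss, it remains to check that the integrals used along the path converge. Define $\bar r_i$ like $r_i$, with $|\Loss|$ in place of $\Loss$. Averaging $|\Loss(a,Y')|\le|\Loss(a,Y)|+d(Y,Y')$ as above gives $\bar r_{i-1}(a,x')\le\bar r_i(a,x)+L_i\,c(x,x')$ in $[0,\infty]$. Since $\E\,\bar r_t(A,Z_t)=\E|\Loss(f(X_t),Y_t)|$ is finite, so is every $\E\,\bar r_i(A,Z_i)$.
\end{proof}

\paragraph{Deriving Corollaries 1 and 2}
\begin{proof}[Proof of Corollary~\ref{cor:any}]
Omit the last inequality in \eqref{eq:sum}. The rest of the proof uses only that the $\gamma_i$ are couplings of finite cost. Optimal couplings minimize each $C_i$ by definition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stop}]
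Start the chain \eqref{eq:path} from $x$ at time $i$, run it backward until it first reaches a time $j\le i$ with $Z_j\in Q_j$, and draw a label from $P_j(\cdot\,|\,Z_j)$. Conditioning on the first step shows that the law of this label satisfies the recursion defining $\tilde P_i(\cdot\,|\,x)$, so the two agree by induction on $i$. Thus $\tilde\Loss_t=\E\,r_\tau(A,Z_\tau)$, where the integrals converge because $\bar r_\tau(A,Z_\tau)\le\sum_{i=0}^t\bar r_i(A,Z_i)$. Therefore
\[
\Loss_t-\tilde\Loss_t=\E\sum_{i=\tau+1}^t\big[r_i(A,Z_i)-r_{i-1}(A,Z_{i-1})\big],
\]
and \eqref{eq:step} bounds each term.
\end{proof}

\end{document}
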